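# Learning at the information bound in linear time: the material tempotron with sparse outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron that is told whether to fire, but not when, can choose firing times that make learning easier. We prove that this freedom can suffice to fill discrete synapses to their information limit efficiently. We study the time-discretized tempotron with $L$-level synapses and independent random input spikes, in the limit of many synapses. Let the threshold rise slowly during each pattern, and let positive labels be sufficiently rare and patterns suitably long. Then a randomized linear-time protocol stores $(1-\varepsilon)\log_2L$ bits per synapse with no errors, while no method can exceed $\log_2L$. Its main stage is a single Hebbian pass, with one real hidden variable per synapse.

The same holds at constant threshold for sparse inputs and a suitable mixture of pattern durations. For analog synapses with Gaussian noise, the single pass approaches the Shannon capacity with a small fraction of errors. Conversely, take rare positive labels, a constant threshold and one duration, polynomial in the inverse output frequency. Then protocols that fix each firing time on first presentation stay below $0.96$ bits per $\pm1$ synapse. Balanced labels are not covered.

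## I. Introduction

A synapse with $L$ distinguishable strengths holds at most $\log_2L$ bits. Whether a neuron can use all of this information is one question. Whether it can be trained to do so in reasonable time is another.

The tempotron of Gütig and Sompolinsky [1] receives spike trains and reports whether its potential crosses a threshold at any time. Rubin, Monasson and Sompolinsky [2] estimated its capacity for real weights. Baldassi, Braunstein and Zecchina [3] studied a time-discretized version with binary, or "material", synapses. Their replica calculation predicts a full bit per synapse when the number of time bins is large. Their message-passing heuristic reached almost $0.8$ bits in simulations with ten bins. This left open whether an efficient protocol can reach the bound.

For the perceptron, the known values fall short of it. With binary weights and balanced labels the capacity is about $0.833$ bits [4]. The load proved attainable in polynomial time has risen from $0.005$ [5] through $0.1$ [6] and $0.327$ [7] to $0.7624$ [8]. Building on [9], the last work also shows that Lipschitz algorithms cannot pass $0.7625$ for Gaussian inputs.

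With sparse coding, the Willshaw rule stores $\ln2\simeq0.69$ bits [10]. When the number of active inputs is extensive, the sparse-limit replica values are $0.72$ bits for real weights [11] and $0.46$ for binary weights [12]. Full efficiency can be obtained by compressing a Willshaw matrix whose synapses each hold vanishing information [13], or by hashing and linear algebra over finite fields [14]. We know of no earlier proof that a threshold neuron can be trained efficiently up to $\log_2L$ bits per synapse.

We give such a proof for the tempotron with sparse outputs. As in the on-line schemes of [3, 15], each synapse has a hidden variable, and as in [3] it receives a Hebbian update from a high point of the potential. We select that point by a Metropolis rule. The selected inputs and the final weights then have *exactly* the joint law of a teacher and its examples, although the data contain no teacher.

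The hidden variables perform a form of stochastic localization [16, 17]. Choosing successive increments from a random codebook is known in lossy compression [18–20]. There the target is given and the chosen indices are the message. Here the indices are discarded, the endpoint is the memory, and the decoder is a threshold neuron. Our threshold profile plays the role of the Zipf code in [21], and our mixture of durations is analogous to the irregular degrees of capacity-achieving erasure codes [22]. The final correction stage adapts the multistage idea of Kim and Roche [5].

***The model.*** There are $N$ synapses, with weights $J_i$ in a set $\mathcal A\subset\mathbb R$ of $L\ge2$ values. We scale it so that $L^{-1}\sum_{a\in\mathcal A}a^2=1$. This covers both the $\pm1$ and the $0/1$ synapses of [3].

There are $M=\lfloor\alpha N\rfloor$ patterns. Pattern $\mu$ is an $N\times K$ array of spikes $\xi^\mu_{it}\in\{0,1\}$, each equal to $1$ with probability $f\in(0,1)$. Its label is positive with probability $f'$. All spikes and labels are independent. Put

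$$
x^\mu_{it}=\frac{\xi^\mu_{it}-f}{\sqrt{f(1-f)}},\qquad V^\mu_t=\frac1{\sqrt N}\sum_iJ_ix^\mu_{it}.
$$

The neuron fires if $V_t^\mu>\theta_t$ for some $t\le K$. It *stores* the patterns if it fires on exactly the positive ones. For constant $\theta_t=\theta$ this is the neuron of [3], with raw threshold $f\sum_iJ_i+\theta\sqrt{Nf(1-f)}$. The offset $f\sum_iJ_i$ is a single number determined by the weights.

Let $H$ denote entropy in nats. The information load is $\mathcal I=\alpha H(f')$, or $\mathcal I/\ln2$ bits per synapse. We always let $N\to\infty$ with the other parameters fixed, and "w.h.p." means with probability tending to one. Running times count arithmetic operations, exponentials, logarithms and random draws. Linear time means linear in the number of input bits.

## II. Theoretical analysis

This section states the results. The protocols are described in Section III, and the proofs are completed in the Appendices.

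### A. Rising threshold

Given the inputs, the neuron can produce at most $L^N$ label strings. A typical label string has probability $e^{-N\mathcal I+o(N)}$. Hence if $\mathcal I>\ln L$, then w.h.p. no weights store the patterns, whatever the duration and thresholds.

This bound can be approached with the threshold

$$
\theta_t=\sqrt{2\ln(t/f')}+2, \tag{1}
$$

which does not depend on $\mathcal A$.

**Theorem 1.** *For every $\mathcal A$ and $\varepsilon\in(0,1)$ there are $\beta,f'_0>0$ with the following property. Let $0<f'<f'_0$, $K=\lceil f'^{-\beta}\rceil$ and $f\in(0,1)$. Use the threshold (1), and let*

$$
\mathcal I=(1-\varepsilon)\ln L .
$$

*Then a randomized linear-time protocol w.h.p. finds $J\in\mathcal A^N$ that stores all $M$ patterns.*

*Its first stage is one pass over the positive patterns. Used alone on all $N$ synapses, this stage w.h.p. makes at most $\varepsilon f'M$ errors.*

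### B. Constant threshold

In [3] the input and output statistics are matched through $f'=1-(1-f)^K$. We can keep this relation and a constant threshold if the patterns have several durations.

**Theorem 2.** *For every $\mathcal A$ and $\varepsilon\in(0,1)$ there are exponents $0<\beta_1\le\dots\le\beta_D<1$ such that the following holds for all sufficiently small $f$. Put*

$$
\theta=\sqrt{2\ln(1/f)}+2,\qquad K_r=\lceil f^{-\beta_r}\rceil,\qquad f'_r=1-(1-f)^{K_r}.
$$

*There are loads $\alpha_r$ with $\sum_r\alpha_rH(f'_r)\ge(1-\varepsilon)\ln L$ for which a randomized linear-time protocol w.h.p. stores, simultaneously for all $r$, $\lfloor\alpha_rN\rfloor$ patterns of duration $K_r$ and output frequency $f'_r$.*

The counting argument again limits $\sum_r\alpha_rH(f'_r)$ to $\ln L$.

Both theorems use many time scales, and for protocols of our kind a single scale does not suffice. Call a protocol *committed* if it reads the positive patterns one at a time and names a firing bin for each before seeing the next. It may know all the negative patterns in advance, use unlimited computation, and choose the weights at the end. It succeeds if it stores all patterns and each positive one crosses threshold in its named bin. The protocols of Theorems 1 and 2 are committed.

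**Theorem 3.** *Fix $L$ and $\beta$. Let all patterns have one duration $K\le f'^{-\beta}$, and let the threshold be a constant $\theta$. Suppose a committed protocol succeeds w.h.p., with weights in any fixed set of $L$ values and $\|J\|^2/N\to1$ in probability. Then*

$$
\mathcal I\le2+o(1),\qquad\text{and}\qquad \mathcal I\le\ln2-\tfrac1{36}+o(1)\quad\text{for weights }\pm1 .
$$

*Here $o(1)$ vanishes as $f'\to0$, uniformly in $f$, $K$ and $\theta$.*

For small $f'$, such protocols therefore store less than $0.96$ bits per $\pm1$ synapse, and less than $2.89$ bits for any fixed number of levels.

### C. Noisy analog synapses

The Shannon capacity of a noisy synapse has been proposed as a measure of what it can store [23]. Let the learner choose $w\in\mathbb R^N$ with $\|w\|^2\le\Gamma N$. The neuron then uses $J=(w+z)/\sqrt{1+\Gamma}$, where $z$ is an independent standard Gaussian vector.

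**Theorem 4.** *Fix $\Gamma>0$ and $\varepsilon\in(0,1/2)$. There is $\beta$ such that the following holds for all sufficiently small $f'$ and every $f$. Take $K=\lceil f'^{-\beta}\rceil$, the threshold (1), and*

$$
\mathcal I=(1-\varepsilon)\tfrac12\ln(1+\Gamma).
$$

*Then for large $N$ a one-pass, linear-time protocol makes at most $\varepsilon f'M$ errors in expectation.*

*Conversely, any learner with this error guarantee, for any duration and thresholds, satisfies $\alpha[H(f')-H(\varepsilon f')]\le\frac12\ln(1+\Gamma)$.*

Since $H(\varepsilon f')/H(f')\to\varepsilon$ as $f'\to0$, the two bounds meet as $\varepsilon\to0$.

## III. Learning algorithms for single instances

### A. The one-pass protocol

Let $P$ be the law of one standardized input, and put

$$
\kappa(\lambda)=\ln\mathbb E_Pe^{\lambda x},\qquad P_\lambda(x)=e^{\lambda x-\kappa(\lambda)}P(x).
$$

Let $\pi$ be a nondegenerate distribution with finite support and second moment one. For Theorems 1 and 2 it is uniform on $\mathcal A$.

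The protocol reads only the positive patterns $k=1,\dots,n$. Pattern $k$ has a prescribed *gain* $g(k)$ and *window* $K(k)\ge2$, and we set $\lambda_k=g(k)/\sqrt N$. Synapse $i$ has a hidden variable $h_i$, initially zero. When pattern $k$ arrives, define

$$
p_i(a)\propto\pi(a)\exp\Big(ah_i-\sum_{j<k}\kappa(\lambda_ja)\Big),\qquad
\rho_i(x)=\sum_ap_i(a)e^{\lambda_kax-\kappa(\lambda_ka)}, \tag{2}
$$

and let $U(x)=\sum_i\ln\rho_i(x_i)$. Each $\rho_iP$ is a probability distribution. Write $x_t^k\in\mathbb R^N$ for the input in bin $t$. The pattern is processed as follows.

1. Each synapse independently draws a *tag* $y_i$ from $\rho_iP$. Set $t_k=1$.
2. For $t=2,\dots,K(k)$, with probability $\min\{1,e^{U(x^k_t)-U(y)}\}$, set $y\leftarrow x^k_t$ and $t_k\leftarrow t$.
3. Update $h_i\leftarrow h_i+\lambda_ky_i$.

After the last pattern, recompute the $p_i$ and draw the weights $J_i$ from them independently.

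The named firing bin is $t_k$. We call the pattern *missed* if step 2 never replaces the tags. In that case $t_k=1$, a bin that the protocol never reads.

Since inputs take two values, $U$ is a constant plus a weighted sum of spikes. For $\pm1$ synapses its weights are, to leading order, proportional to $\tanh h_i$. Step 2 is thus a noisy peak detector, each tag is one bit, and step 3 is Hebbian. The hidden variables are not needed for recall.

### B. The equivalent teacher

Let $y^k$ be the tag vector used in step 3 for pattern $k$.

**Lemma 5.** *For every $N$, the variables $(J,y^1,\dots,y^n)$ have the following joint law. The $J_i$ are independent with law $\pi$. Given $J$, all the $y^k_i$ are independent, with $y_i^k\sim P_{\lambda_kJ_i}$.*

*Proof.* Under the stated law, Bayes' rule shows that the posterior of $J$ given $y^1,\dots,y^{k-1}$ is $\prod_ip_i$. The conditional law of $y^k$ is therefore $Q=e^UP^{\otimes N}$.

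In the protocol, step 1 samples $Q$. Each bin of the new pattern is an independent sample of $P^{\otimes N}$, so each move in step 2 is a Metropolis–Hastings move [24]. It preserves $Q$, because

$$
Q(y)P^{\otimes N}(x)\min\{1,e^{U(x)-U(y)}\}=P^{\otimes N}(y)P^{\otimes N}(x)\min\{e^{U(y)},e^{U(x)}\}
$$

is symmetric in $x$ and $y$. Thus $y^k$ has conditional law $Q$ in the protocol too. Finally, the protocol draws $J$ from the posterior. ∎

The progress of learning is described by a scalar Gaussian channel. For $a\sim\pi$ and an independent standard Gaussian $Z$, let

$$
v(\gamma)=\mathbb E\operatorname{Var}(a\mid\sqrt\gamma\,a+Z).
$$

This function is continuous and nonincreasing, with values in $(0,1]$. Guo, Shamai and Verdú [25] proved that the mutual information of the channel has derivative $v(\gamma)/2$. Since the mutual information tends to $H(\pi)$,

$$
\tfrac12\int_0^\infty v(\gamma)\,d\gamma=H(\pi). \tag{3}
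$$

The following informal accounting explains the theorems. Write $\ell=\ln(1/f')$. By Lemma 5, a tag of gain $g$ ends with potential about $g$, whatever is learned afterwards. Finding it takes about $e^{g^2(1-v)/2}$ bins, by which time the squared threshold (1) is about $g^2(1-v)+2\ell$. The pattern therefore fires if $g^2v/2$ slightly exceeds $\ell$.

Each pattern advances $\gamma$ by $g^2/N$, so the load $n\ell/N$ can approach the integral (3). As $v$ decreases, later patterns use larger gains and later firing times.

To make this precise, fix $\tau>0$, an integer $D$ and $\delta\in(0,1)$, and put $v_r=v(r\tau)$. Present the patterns in $D$ epochs. Epoch $r$ contains $n_r\le N\tau/g_r^2$ patterns, all with a gain $g_r$ and a window $K_r$ that do not depend on $N$.

**Proposition 6.** *There is $g_0(\delta)$ such that, if for every $r$*

$$
g_r\ge g_0(\delta),\qquad K_r\ge\exp\big[\tfrac12g_r^2(1-v_r+4\delta)\big], \tag{4}
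$$

*then w.h.p. $\max_k|V^k_{t_k}|\le\ln N$ and*

$$
\sum_k\big((1-\delta)g(k)-V^k_{t_k}\big)_+^2\le3\tau N\sum_re^{-\delta^2g_r^2/2}.
$$

### C. Removing the remaining errors

A small fraction of the synapses is kept out of the first stage. These are set afterwards, block by block, by an error-weighted Hebbian rule given in Section VI. It has the following guarantee.

**Proposition 7.** *There are $c_0,C_0>0$, depending only on $\mathcal A$, with the following property. Fix $f$ and $\Lambda\ge e$. Let $X$ be an $R\times N_1$ matrix of independent entries with law $P$, where $R\le\Lambda N_1$. Let $d\in\mathbb R^R$ be deterministic, with $\|d\|_2\le c_0\sqrt{N_1}$ and $\|d\|_\infty\le N_1^{1/10}$. A randomized linear-time algorithm finds $J\in\mathcal A^{N_1}$ such that, w.h.p. as $N_1\to\infty$,*

$$
\big\|N_1^{-1/2}XJ-d\big\|_\infty\le C_0\sqrt{\ln\Lambda}.
$$

## IV. Conclusions

With sparse outputs and a broad range of time scales, the material tempotron can be trained in linear time to within any fixed fraction of the counting bound. Almost all the information is written in one Hebbian pass. The freedom to choose the firing time is what makes this possible, and Theorem 3 shows that one time scale is not enough for committed protocols.

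The results are asymptotic. They require $\ln(1/f')$ to be large, and they use real hidden variables during training. They do not settle the case $f'=1/2$ simulated in [3]. The recurrent networks suggested there also remain open, because Lemma 5 needs each new input to be independent of the hidden variables.

## V. Appendix: analysis of the one-pass protocol

We prove Proposition 6. Implied constants in $O(\cdot)$ may depend on all fixed parameters. We use the Hoeffding, Bernstein and Efron–Stein inequalities in their standard forms [26]. Since the inputs are bounded and standardized,

$$
\kappa(\lambda)=\tfrac12\lambda^2+O(|\lambda|^3),\qquad\kappa'(\lambda)=\lambda+O(\lambda^2),\qquad\kappa''(\lambda)=1+O(|\lambda|).
$$

### A. Posterior means

Let $m_i^k$ be the mean of $p_i$ after $k$ patterns, and let $\gamma_k=\sum_{j\le k}\lambda_j^2$. We claim that, in probability,

$$
\max_k\big|\,\|m^k\|^2/N-1+v(\gamma_k)\big|\to0. \tag{5}
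$$

By Lemma 5, for each $k$ the $m^k_i$ are bounded, independent and identically distributed. Hoeffding's inequality and a union bound over the $O(N)$ values of $k$ reduce (5) to the same statement for $\mathbb E(m_1^k)^2$.

By compactness, it suffices to consider sequences $k=k(N)$ with $\gamma_k\to\gamma$. Given $J_1=a$, the variable $h_1$ is a sum of independent terms of size $O(N^{-1/2})$. Its mean tends to $\gamma a$ and its variance to $\gamma$, so it converges in law to $\gamma a+\sqrt\gamma Z$. Also $\sum_{j\le k}\kappa(\lambda_ja)\to\gamma a^2/2$.

Hence $p_1$ in (2) converges in law to the posterior of the Gaussian channel. This gives $\mathbb E(m_1^k)^2\to1-v(\gamma)$ and proves (5).

### B. Missed patterns

Consider a pattern $k$ in epoch $r$, and write $g=g_r$ and $q=1-v_r$. We have $\gamma_{k-1}\le r\tau$. Condition on a past for which $\|m^{k-1}\|^2/N\le q+o(1)$. By (5), w.h.p. this holds for all $k$ at once.

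We have $\mathbb E_P\rho_i=1$ and $\rho_i(x)=1+\lambda_km_i^{k-1}x+O(1/N)$. Expanding $\rho_i^{1+\delta}$ to second order gives

$$
\mathbb E_Qe^{\delta U}=\prod_i\mathbb E_P\rho_i^{1+\delta}\le\exp\big[\tfrac12\delta(1+\delta)g^2q+o(1)\big].
$$

Put $u=g^2(q/2+\delta)$. Since $q\le1$, Markov's inequality yields

$$
Q(U>u)\le e^{-\delta^2g^2/2+o(1)}.
$$

Suppose the initial tags satisfy $U(y)\le u$. Until the first replacement, each bin is accepted with probability at least

$$
\mathbb E_{P^{\otimes N}}\min\{1,e^{U-u}\}\ge e^{-u}Q(U\le u)\ge\tfrac12e^{-u},
$$

provided $g_0$ is large. There are $K_r-1\ge\frac12e^{u+\delta g^2}$ trials, so all fail with probability at most $\exp(-e^{\delta g^2}/4)$.

For large $g_0(\delta)$, the conditional probability of a miss is therefore at most $2e^{-\delta^2g^2/2}$. By comparison with a binomial variable, w.h.p.

$$
\#\{\text{misses in epoch }r\}\le2n_re^{-\delta^2g_r^2/2}+o(N). \tag{6}
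$$

### C. Final potentials

Let $W_k=\langle J,y^k\rangle/\sqrt N$. By Lemma 5, w.h.p. $\|J\|^2/N=1+o(1)$. Given such a $J$, the $W_k$ are independent, and for fixed $s$ and $g=g(k)$,

$$
\ln\mathbb E[e^{sW_k}\mid J]=\sum_i\Big[\kappa\Big(\frac{(g+s)J_i}{\sqrt N}\Big)-\kappa\Big(\frac{gJ_i}{\sqrt N}\Big)\Big]=gs+\frac{s^2}2+o(1). \tag{7}
$$

Thus $W_k$ converges to $g+Z$ in law and in all moments. Taking $s=\pm2$ shows that $|W_k|>\ln N$ has probability $O(N^{-2})$.

The same statements hold with $g=0$ for bins that the protocol never reads. Those bins are independent of the whole run, including the set of misses.

By Chebyshev's inequality, a sum of $O(N)$ conditionally independent squared shortfalls of such variables equals its Gaussian expectation up to $o(N)$, w.h.p. We also have

$$
\mathbb E(Z-u)_+^2=\int_0^\infty s^2\,\frac{e^{-(s+u)^2/2}}{\sqrt{2\pi}}\,ds\le\tfrac12e^{-u^2/2}\qquad(u\ge0). \tag{8}
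$$

If pattern $k$ is not missed, then $V^k_{t_k}=W_k$. Summing $((1-\delta)g_r-W_k)_+^2$ over all $k$ in epoch $r$ bounds the contribution of these patterns by $\frac12n_re^{-\delta^2g_r^2/2}+o(N)$.

A missed pattern uses its unread first bin, whose Gaussian expected squared shortfall is at most $g_r^2+1$. By (6), the total for epoch $r$ is at most

$$
\frac{N\tau}{g_r^2}\Big(\frac12+2(g_r^2+1)\Big)e^{-\delta^2g_r^2/2}+o(N).
$$

Taking $g_0\ge2$ proves Proposition 6. ∎

## VI. Appendix: the correction stage

We prove Proposition 7. In this section write $n=N_1$. Choose two values $\bar a\pm b$ in $\mathcal A$, with $b>0$. Put $A=\max_{a\in\mathcal A}|a|$ and $c_0=2^{-9}b$.

### A. The rule

Let $j_*=\lceil\frac1{20}\log_2n\rceil$. Split the columns into blocks of sizes $n_j=\lfloor2^{-j}n\rfloor$ for $2\le j\le j_*$, and give the remaining columns to block 1. Then $2^{-j-1}\le n_j/n\le2^{1-j}$. Put $\Delta_j=C_12^{-j/4}\sqrt{\ln\Lambda}$, with $C_1$ chosen below.

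Start from $d^1=d$. At stage $j$, compute for each column $i$ of block $j$

$$
\phi_i=\frac{\sqrt n}{n_j}\sum_\nu d^j_\nu X_{\nu i}.
$$

Independently draw $J_i\in\{\bar a-b,\bar a+b\}$ with mean $\bar a+\operatorname{clip}(\phi_i)$, where clip is the projection onto $[-b,b]$. Let

$$
Y^j_\nu=\frac1{\sqrt n}\sum_{i\in\text{block }j}J_iX_{\nu i},\qquad
d^{j+1}_\nu=\operatorname{sign}(d^j_\nu-Y^j_\nu)\,\big(|d^j_\nu-Y^j_\nu|-\Delta_j\big)_+ .
$$

We show that w.h.p., for all $j\le j_*+1$,

$$
\|d^j\|_2\le c_0\sqrt n\,2^{-10(j-1)},\qquad\|d^j\|_\infty\le n^{1/10}. \tag{9}
$$

This suffices, since telescoping then gives $\|d-\sum_jY^j\|_\infty\le\sum_j\Delta_j+c_0\le C_0\sqrt{\ln\Lambda}$.

Condition on the earlier stages and assume (9) for $j$. The columns of block $j$ have not yet been used.

### B. Mean correction

Fix a row $\nu$ and a column $i$ of the block. Let $\phi'$ be $\phi_i$ with the term of row $\nu$ removed. It is independent of $X_{\nu i}$, and

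$$
\mathbb E\phi'^2\le4^{j+1}\|d^j\|_2^2/n\le16c_0^2,\qquad|\phi_i-\phi'|=O(2^jn^{-2/5})=o(1).
$$

Write $\operatorname{clip}(\phi_i)-\operatorname{clip}(\phi')=\omega\,(\phi_i-\phi')$. Here $0\le\omega\le1$, and for large $n$ we may take $\omega=1$ whenever $|\phi'|\le b/2$. Since $\mathbb EX_{\nu i}=0$, we get $\mathbb EY^j_\nu=d^j_\nu\,\mathbb E[\omega X_{\nu i}^2]$. Therefore

$$
|d^j_\nu-\mathbb EY^j_\nu|\le\mathbb P(|\phi'|>b/2)\,|d^j_\nu|\le2^{-11}|d^j_\nu|.
$$

With $\zeta=Y^j-\mathbb EY^j$, it follows that

$$
|d^{j+1}_\nu|\le2^{-11}|d^j_\nu|+(|\zeta_\nu|-\Delta_j)_+ .
$$

So (9) holds for $j+1$ provided $\|\zeta\|_\infty\le n^{1/10}/2$ and

$$
F(\zeta):=\sum_\nu(|\zeta_\nu|-\Delta_j)_+^2\le T_j:=\tfrac14c_0^2\,n\,2^{-20j}.
$$

### C. Fluctuations

The vector $\zeta$ is a sum of $n_j$ independent centered vectors $\zeta^{(i)}$. Their entries are $O(n^{-1/2})$. Their covariance matrices are at most $(A^2/n)I$, because $|J_i|\le A$ and a column of $X$ has identity covariance. For large $n$, Bernstein's inequality gives, uniformly in $j\le j_*$,

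$$
\mathbb P(|\zeta_\nu|>u)\le2\exp\big(-2^ju^2/(5A^2)\big)\qquad(0\le u\le n^{1/10}).
$$

The condition on $\|\zeta\|_\infty$ thus fails with probability $O(n^{-10})$. Integrating the tail, and using $|\zeta_\nu|=O(\sqrt n)$ beyond $n^{1/10}$, gives

$$
\mathbb EF\le5A^2n\,\Lambda^{1-C_1^22^{j/2}/(5A^2)}+O(n^{-10}).
$$

Since $\Lambda\ge e$, we can choose $C_1$, depending only on $\mathcal A$, so that $\mathbb EF\le2^{-j}T_j$ for all $j\le j_*$ and large $n$.

The function $F$ is convex, its gradient is $2$-Lipschitz, and $\|\nabla F\|^2=4F$. For $\zeta'=\zeta-\zeta^{(i)}$,

$$
|F(\zeta)-F(\zeta')|\le|\langle\nabla F(\zeta'),\zeta^{(i)}\rangle|+\|\zeta^{(i)}\|^2 .
$$

The last term is $O(1)$. By independence and Jensen's inequality, the first term on the right has second moment at most

$$
4A^2\,\mathbb EF(\zeta')/n\le4A^2\,\mathbb EF(\zeta)/n=O(1).
$$

The Efron–Stein inequality gives $\operatorname{Var}F=O(n)$. By the Markov and Chebyshev inequalities,

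$$
\mathbb P(F>T_j)\le\min\{2^{-j},\,O(2^{40j}/n)\}.
$$

The sum over $j$ tends to zero by dominated convergence. This proves (9) and Proposition 7. ∎

## VII. Appendix: capacity calculations

In Sections A and B below, $C$ denotes constants depending only on $\mathcal A$ and $\varepsilon$. We condition on the labels, assuming that the number of positive ones in each class is within $o(N)$ of its mean. This holds w.h.p.

### A. Proof of Theorem 1

Let $\pi$ be uniform on $\mathcal A$. By (3), we can choose $\tau$, $D$ and then $0<\delta<v_D/8$ so that

$$
(1-\delta)\,\frac\tau2\sum_{r=1}^D(v_r-8\delta)>(1-\varepsilon)\ln L. \tag{10}
$$

Let $\ell=\ln(1/f')$ be large, and set

$$
g_r^2=\frac{2\ell}{v_r-8\delta},\qquad K_r=\Big\lceil e^{g_r^2(1-v_r+4\delta)/2}\Big\rceil,\qquad\beta=\frac1{v_D-8\delta}. \tag{11}
$$

Then (4) holds, $g_r^2\ge2\ell$ and $K_r\le K$.

Reserve $N_1=\lfloor N/\ell^2\rfloor$ synapses, and run the one-pass protocol on the other $N_0\ge(1-\delta)N$, with $N_0$ in place of $N$. The epochs have room for

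$$
\sum_r\lfloor N_0\tau/g_r^2\rfloor=\frac{N_0}\ell\cdot\frac\tau2\sum_r(v_r-8\delta)-O(1)
$$

patterns. Since $H(f')\ge f'\ell$, there are at most $(1-\varepsilon)N\ln L/\ell+o(N)$ positive patterns. By (10), they all fit.

By (11), $2\ln(K_r/f')\le(1-4\delta)g_r^2+2\ln2$. Hence, for large $\ell$ and all $t\le K_r$,

$$
\theta_t+1\le(1-2\delta)g_r+5\le\sqrt{N_0/N}\,(1-\delta)g_r. \tag{12}
$$

Let $\widetilde V$ be the contribution of the first $N_0$ synapses to $V$. List the named bin of every positive pattern and every bin of every negative pattern. For a listed bin $\nu$ at time $t$, define the desired correction

$$
d_\nu=\begin{cases}(\theta_t+1-\widetilde V_\nu)_+&\text{for a positive pattern,}\\-(\widetilde V_\nu-\theta_t+1)_+&\text{for a negative pattern.}\end{cases}
$$

By (12) and Proposition 6, the positive patterns contribute at most $CNe^{-\delta^2\ell}$ to $\|d\|_2^2$.

The negative patterns were never read. By (7) and (8), they contribute at most

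$$
M\sum_{t\le K}e^{-(\theta_t-1)^2/2}\le Mf'(1+\ln K)e^{-\sqrt{2\ell}}\le CNe^{-\sqrt{2\ell}}.
$$

Thus w.h.p.

$$
\|d\|_2^2\le CNe^{-\sqrt{2\ell}},\qquad\|d\|_\infty=O(\ln N). \tag{13}
$$

The list and $d$ do not depend on the inputs of the reserved synapses. Condition on them, and apply Proposition 7 to those inputs with target $\sqrt{N/N_1}\,d$. Its norm conditions follow from (13) once $\ell$ is large, because $\ell^4e^{-\sqrt{2\ell}}\to0$.

There are at most $MK$ listed bins, so we may take $\ln\Lambda\le C\ell$. The reserved synapses therefore add $d_\nu$ to each listed potential, up to an error of at most

$$
C_0\sqrt{(N_1/N)\ln\Lambda}\le C/\sqrt\ell<1.
$$

Every named bin is now above threshold, and every bin of a negative pattern is below it. Both stages use a bounded number of operations per input bit.

For the first stage alone, take $N_1=0$. Each misclassified pattern has a listed bin with $|d_\nu|\ge1$. By (13) there are at most $CNe^{-\sqrt{2\ell}}$ errors. For large $\ell$ this is less than $\varepsilon f'M$, since $f'M\ge N/(C\ell)$. ∎

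### B. Proof of Theorem 2

Keep $\tau,D,\delta$ from (10). Now put $\ell=\ln(1/f)$ and

$$
g_r^2=g^2=\frac{2\ell}{1-4\delta},\qquad\beta_r=\frac{1-v_r+4\delta}{1-4\delta},\qquad\alpha_r=\frac{(1-\delta)\tau}{g^2f'_r}.
$$

Then $0<\beta_r<1$, and $f'_r\sim fK_r\sim f^{1-\beta_r}$ as $f\to0$. Consequently

$$
\sum_r\alpha_rH(f'_r)\longrightarrow(1-\delta)\frac\tau2\sum_r(v_r-8\delta)>(1-\varepsilon)\ln L .
$$

Reserve $N_1$ synapses as before. Let epoch $r$ consist of the positive patterns of class $r$, with window $K_r$. There are $(1-\delta)N\tau/g^2+o(N)\le N_0\tau/g^2$ of them. Conditions (4) and (12) hold for large $\ell$.

The negative patterns contribute at most

$$
N\sum_r\alpha_rK_rfe^{-\sqrt{2\ell}}\le CNe^{-\sqrt{2\ell}}
$$

to $\|d\|_2^2$, so (13) holds. Again $\ln\Lambda\le C\ell$, and the correction stage finishes the proof as above. ∎

### C. Proof of Theorem 3

We may assume $\mathcal I\ge1/2$. Fix label sequences with $n=(\alpha f'+o(1))N$ positive labels for which the conditional success probability tends to one. Put

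$$
\ell=\ln(1/f'),\qquad u=\sqrt{2\ln K},\qquad\ell'=(\theta^2-u^2)/2 .
$$

**The threshold must be high.** Fix a weight vector with $\|J\|^2/N=1+o(1)$. By the central limit theorem, it is silent on a negative pattern with probability at most $e^{-K\mathbb P(Z>\theta)}+o(1)$, uniformly in $J$. A union bound over the $L^N$ vectors forces

$$
\alpha(1-f')K\,\mathbb P(Z>\theta)\le\ln L.
$$

Hence $K\,\mathbb P(Z>\theta)\le C_Lf'\ell$. In particular $\theta$ is large when $f'$ is small, and then $\mathbb P(Z>\theta)\ge e^{-\theta^2/2}/(5\theta)$. Either $\ell'\ge\ell$ or $\theta^2\le2(1+\beta)\ell$. In both cases

$$
\ell'\ge\ell-C_{L,\beta}\ln\ell .
$$

So $z:=u/\theta$ lies in $[0,1)$. Since $H(f')\sim f'\ell$, it remains to bound $n\ell'/N$ as $N\to\infty$.

**Each pattern moves the conditional mean.** Let $\mathcal F_k$ be generated by the protocol's random seed, the negative patterns and the first $k$ positive patterns. Let $y^k$ be the input in the $k$th named bin, which is $\mathcal F_k$-measurable. Define

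$$
W_k=\langle J,y^k\rangle/\sqrt N,\qquad m^k=\mathbb E[J\mid\mathcal F_k],\qquad q_k=\mathbb E\|m^k\|^2/N .
$$

The $q_k$ are nondecreasing, and $q_n=1+o(1)$.

The $MK\times N$ matrix of all inputs has independent, bounded, centered entries, so its expected squared operator norm is $O(N)$ [27]. Thus $\mathbb E\sum_kW_k^2=O(N)$. On success every $W_k$ exceeds $\theta$, so Cauchy–Schwarz gives $\sum_k\mathbb E(\theta-W_k)_+=o(N)$.

It follows that all but $o(N)$ indices satisfy both $\mathbb EW_k\ge\theta-o(1)$, with a uniform error, and $q_k-q_{k-1}\le N^{-1/2}$. Call these indices *good*.

The vector $y^k$ is one of $K$ bins independent of $\mathcal F_{k-1}$. Bounding a maximum by a sum of exponentials gives, for fixed $s>0$,

$$
\mathbb E\langle m^{k-1},y^k\rangle/\sqrt N\le s^{-1}\ln K+\tfrac12sq_{k-1}+o(1).
$$

Optimizing over $s$ bounds the left side by $u\sqrt{q_{k-1}}+o(1)$. For good $k$ we obtain

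$$
\mathbb E\langle m^k-m^{k-1},y^k\rangle/\sqrt N\ge G_k-o(1),\qquad G_k:=\theta\big(1-z\sqrt{q_{k-1}}\big). \tag{14}
$$

Moreover, for bounded $\mathcal F_{k-1}$-measurable $c_i$, summing a variance bound over the $K$ bins gives

$$
\mathbb E\Big|\frac1N\sum_ic_i\big((y_i^k)^2-1\big)\Big|=O(N^{-1/2}). \tag{15}
$$

**Any alphabet.** By (14), (15) and Cauchy–Schwarz, $N(q_k-q_{k-1})\ge G_k^2-o(1)$ for good $k$. Since $(1-z\sqrt q)^{-2}$ is nondecreasing in $q$, summing gives

$$
\frac{n\theta^2}N\le\int_0^1\frac{dq}{(1-z\sqrt q)^2}+o(1)\le\frac2{1-z}+o(1).
$$

As $\ell'=\theta^2(1-z^2)/2$, we conclude that $n\ell'/N\le1+z+o(1)\le2+o(1)$.

**Weights $\pm1$.** Let $p_i^k$ be the law of $J_i$ given $\mathcal F_k$, and let $S_k=\mathbb E\sum_iH(p_i^k)$. Put

$$
\sigma_k=S_{k-1}-S_k=\mathbb E\sum_i\mathrm{KL}(p_i^k\,\|\,p_i^{k-1}).
$$

Pinsker's inequality gives

$$
\sigma_k\ge\tfrac N2(q_k-q_{k-1}),\qquad N\ln2-S_0\ge\tfrac N2q_0. \tag{16}
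$$

Apply $\mathrm{KL}(p\|p')\ge\mathbb E_p\psi-\ln\mathbb E_{p'}e^\psi$ with $\psi(a)=sy_i^k(a-m_i^{k-1})/\sqrt N$. Expand the logarithm to second order and use (14) and (15). For good $k$ and bounded $s\ge0$, this gives

$$
\sigma_k\ge sG_k-\tfrac12s^2(1-q_{k-1})-o(1).
$$

Fix $\eta>0$ and take $s=G_k/(1-q_{k-1}+\eta)$. Then $G_k^2\le2(1-q_{k-1}+\eta)\sigma_k+o(1)$. Now use

$$
\frac{(1-q)(1-z^2)}{(1-z\sqrt q)^2}=1-\frac{(\sqrt q-z)^2}{(1-z\sqrt q)^2}\le1-(\sqrt q-z)^2 .
$$

For good $k$, and a constant $C_z$ depending only on $z$, it yields

$$
(1+C_z\eta)\,\sigma_k\ge\ell'+\big(\sqrt{q_{k-1}}-z\big)^2\sigma_k-o(1).
$$

Insert (16) on the right and sum over good $k$. For the other indices and for the interval $[0,q_0]$, use (16) together with $(\sqrt q-z)^2\le1$. Good intervals have length at most $N^{-1/2}$, so their Riemann sums differ from the corresponding integrals by $o(1)$. Since $S_n=0$ and $q_n=1$,

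$$
(1+C_z\eta)\ln2\ge\frac{n\ell'}N+\frac12\int_0^1(\sqrt q-z)^2dq-o(1).
$$

The integral is at least $1/18$, its value at $z=2/3$. Letting $N\to\infty$ and then $\eta\to0$ completes the proof. ∎

### D. Proof of Theorem 4

**Achievability.** Let $\pi$ be a standardized binomial distribution, and let $\varphi$ be the standard Gaussian density. Then

$$
1-v(\gamma)=\int\frac{\big(\mathbb E_\pi[a\,\varphi(y-\sqrt\gamma a)]\big)^2}{\mathbb E_\pi\varphi(y-\sqrt\gamma a)}\,dy .
$$

As the number of trials grows, the integrand converges pointwise to its value for Gaussian $a$. It is dominated by $\mathbb E_\pi[a^2\varphi(y-\sqrt\gamma a)]$. This bound has integral one and converges pointwise to a function of integral one. Generalized dominated convergence gives $v(\gamma)\to1/(1+\gamma)$.

We can therefore choose $\tau$ and $D$ with $D\tau<\Gamma$, then $\pi$, then $\delta$, so that $v_D>1/(1+\Gamma)$ and (10) holds with $\frac12\ln(1+\Gamma)$ in place of $\ln L$.

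Run the one-pass protocol on all $N$ synapses with the parameters (11). Output $w=\sqrt{1+\Gamma}\,m^n$, where $m^n$ is the final posterior mean. By (5), w.h.p. the power constraint holds; otherwise output zero. The noisy weights $J=m^n+z/\sqrt{1+\Gamma}$ satisfy $\|J\|^2\le N$ and $\|J\|_\infty\le\ln N$ w.h.p.

By the Chernoff bound, a negative pattern fires with probability at most

$$
\sum_{t\le K}e^{-\theta_t^2/2}+o(1)\le f'(1+\ln K)e^{-\sqrt{2\ell}}+o(1).
$$

For a positive pattern, $\langle m^n,y^k\rangle/\sqrt N$ is the conditional expectation, given all tags, of the variable $W_k$ in (7). By Jensen's inequality its mean squared distance from $g(k)$ is at most $1+o(1)$. The noise adds an uncorrelated term with second moment at most $1+o(1)$.

By (6), (12) and Chebyshev's inequality, the expected fraction of positive patterns that fail is at most

$$
2e^{-\delta^2\ell}+\frac1{\delta^2\ell}+o(1).
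$$

For small $f'$ and large $N$, the expected total number of errors is therefore at most $\varepsilon f'M$.

**Converse.** Let $s$ be the string of labels and $\hat s$ the string of responses. Given the inputs $\xi$, the sequence $s\to w\to w+z\to\hat s$ is a Markov chain. The capacity of the Gaussian channel gives

$$
I(s;\hat s\mid\xi)\le\tfrac N2\ln(1+\Gamma).
$$

On the other hand, $H(s\mid\xi)=MH(f')$. Subadditivity and concavity of entropy give $H(s\mid\hat s,\xi)\le MH(\varepsilon f')$. Subtracting proves the bound. ∎

## References

[1] R. Gütig and H. Sompolinsky, Nat. Neurosci. **9**, 420 (2006).

[2] R. Rubin, R. Monasson and H. Sompolinsky, Phys. Rev. Lett. **105**, 218102 (2010).

[3] C. Baldassi, A. Braunstein and R. Zecchina, *Theory and learning protocols for the material tempotron model*, arXiv:1309.0393.

[4] W. Krauth and M. Mézard, J. Phys. France **50**, 3057 (1989).

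[5] J. H. Kim and J. R. Roche, J. Comput. Syst. Sci. **56**, 223 (1998).

[6] S. Li, T. Schramm and K. Zhou, *Discrepancy algorithms for the binary perceptron*, arXiv:2408.00796.

[7] S. Jo and T. Lee, *The exact online threshold for the asymmetric binary perceptron*, arXiv:2609.02124.

[8] D. Zhang and H. Sun, *The regular algorithmic capacity of the binary perceptron*, arXiv:2612.20896.

[9] B. Huang, M. Sellke and N. Sun, *Algorithmic threshold for high-dimensional projection pursuit I: general theory*, arXiv:2608.29416.

[10] D. J. Willshaw, O. P. Buneman and H. C. Longuet-Higgins, Nature **222**, 960 (1969).

[11] E. Gardner, J. Phys. A **21**, 257 (1988).

[12] Y. Feng and N. Brunel, *Storage capacity of networks with discrete synapses and sparsely encoded memories*, arXiv:2112.06711.

[13] A. Knoblauch, G. Palm and F. T. Sommer, Neural Comput. **22**, 289 (2010).

[14] M. Dietzfelbinger and R. Pagh, *Succinct data structures for retrieval and approximate membership*, ICALP (2008).

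[15] C. Baldassi, A. Braunstein, N. Brunel and R. Zecchina, Proc. Natl. Acad. Sci. USA **104**, 11079 (2007).

[16] R. Eldan, Geom. Funct. Anal. **23**, 532 (2013).

[17] A. El Alaoui and A. Montanari, IEEE Trans. Inf. Theory **68**, 7423 (2022).

[18] R. Venkataramanan, T. Sarkar and S. Tatikonda, IEEE Trans. Inf. Theory **60**, 3265 (2014).

[19] L. Theis, T. Salimans, M. D. Hoffman and F. Mentzer, *Lossy compression with Gaussian diffusion*, arXiv:2206.08889.

[20] G. Ohayon, H. Manor, T. Michaeli and M. Elad, *Compressed image generation with denoising diffusion codebook models*, ICML (2025).

[21] C. T. Li and A. El Gamal, IEEE Trans. Inf. Theory **64**, 6967 (2018).

[22] M. Luby, M. Mitzenmacher, M. A. Shokrollahi and D. Spielman, IEEE Trans. Inf. Theory **47**, 569 (2001).

[23] L. R. Varshney, P. J. Sjöström and D. B. Chklovskii, Neuron **52**, 409 (2006).

[24] W. K. Hastings, Biometrika **57**, 97 (1970).

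[25] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).

[26] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[27] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Theorem 4.4.5.
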